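\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}

\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\eps}{\epsilon}
\newcommand{\RR}{\mathbf R}
\newcommand{\calU}{\mathcal U}
\newcommand{\calG}{\mathcal G}
\newcommand{\calC}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\title{The Price of a Draw: Optimal Recycling of Simulations for Approximate Bayesian Methods with Rough Simulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian Computation (ABC) and Bayesian Synthetic Likelihood (BSL) consume many simulations, and a natural remedy is to reuse those made at nearby parameter values. We determine what the best possible reuse achieves. The parameter lies in a $q$-dimensional cube, the simulator's output is finite-valued or Gaussian, and the task is to return $M$ points whose joint law approaches that of $M$ independent posterior draws as $M\to\infty$. If the simulator is only known to be continuous in the parameter, the locally minimax number of simulations per draw is the posterior mean of the value of an optimal stopping problem. A nearest-neighbour sampler comes arbitrarily close to this price. H\"older smoothness of order at most $q/4$ does not lower it. For orders in $(q/4,q/2]$ the price is given by a second stopping problem with fewer constraints. For ABC with a fixed threshold, both prices equal the cost of rejection from the prior. For BSL with $d$ Gaussian summaries, their averages over the data are asymptotic to $\kappa d^2/2$ and $d^2/2$ as $d\to\infty$, where $\kappa\approx1.31$ is explicit.
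\end{abstract}

\section{Introduction}

When the likelihood cannot be evaluated, Bayesian inference is paid for in simulations. Given a prior density $p$ on $\Theta\subset\RR^q$, both Approximate Bayesian Computation (ABC) and Bayesian Synthetic Likelihood (BSL) aim at a density
\begin{equation}\label{eq:post}
\pi(\theta)=\frac{p(\theta)h(\theta)}{Z},\qquad Z=\int_\Theta p(\theta)h(\theta)\,d\theta .
\end{equation}
The function $h$ depends on the law of the pseudo-data at $\theta$, and can be learned only by generating such data.

Levi and Craiu \cite{LC} proposed to store past simulations, estimate $h$ by nearest-neighbour averaging, and run a Metropolis--Hastings chain on the estimates. Their analysis rests on compactness of $\Theta$ and continuity in $\theta$, and concerns the error that recycling introduces. It does not address how much recycling can save. How many simulations does a posterior draw cost if they are all reused in the best possible way?

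We answer this question, with the exact constant, for simulators whose output is finite-valued or Gaussian. We ask for $M$ points that are jointly close in total variation to an independent sample from $\pi$, and we let $M\to\infty$. The \emph{price} is the smallest number of simulations per draw, in a local minimax sense, among all adaptive algorithms. Theorem~\ref{thm:main} gives it in terms of the H\"older smoothness $\beta$ of the simulator, where $\beta=0$ stands for continuity alone:
\begin{center}
\begin{tabular}{l|c|c|c}
Smoothness & Price & ABC & Gaussian BSL, $d\to\infty$\\\hline
$0\le\beta\le q/4$ & $\int c_2\,d\pi$ & $1/Z$ & $\sim\kappa d^2/2$\\
$q/4<\beta\le q/2$ & $\int c_1\,d\pi$ & $1/Z$ & $\sim d^2/2$
\end{tabular}
\end{center}
Here $c_r$ is the least cost of a sequential accept/reject test whose acceptance rate agrees with the likelihood to order $r$ at a single point. In the last column $d$ is the number of summaries, and the price is averaged over the data. The table covers every Lipschitz problem with $q\ge2$. We do not determine the price for $\beta>q/2$.

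Three conclusions follow. Under continuity alone it is enough to use the neighbours for choosing a test, and their average need never enter an acceptance ratio. Averaging over neighbours can lower the price once $\beta$ exceeds $q/4$. Finally, ABC and BSL behave in opposite ways. In this range of smoothness no algorithm improves on the price of rejection ABC, whereas a BSL sampler that shares nothing between draws has infinite price.

Section~\ref{sec:review} sets up the problem and reviews earlier work. Sections~\ref{sec:rss} and~\ref{sec:pss} describe the two samplers, and Section~\ref{sec:ex} evaluates the prices for ABC and BSL. The main theorem and all proofs are in Section~\ref{sec:theory}. We end with limitations and open questions.

\section{Approximate Bayesian Computation and Synthetic Likelihood}\label{sec:review}

Let $S(\mathbf y)\in\RR^d$ be a summary statistic with observed value $s_0$. In ABC, $h(\theta)$ is the probability that a simulated summary falls within a fixed threshold of $s_0$. A simulation thus amounts to one toss of a coin with success probability $h(\theta)$. In BSL \cite{Wood,Price} the summary is modelled as $\calN(\mu_\theta,\Sigma_\theta)$, and $h(\theta)=\calN(s_0;\mu_\theta,\Sigma_\theta)$.

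We treat the two together. Let $\Theta=[0,1]^q$, and let $p$ be continuous and positive. Consider one of the following families of laws:
\begin{itemize}
\item[(F)] all distributions with full support on a given finite set;
\item[(G)] all nonsingular Gaussian distributions on $\RR^d$.
\end{itemize}
Write it as a minimal exponential family $P_\eta(dx)=\exp\{\eta\cdot x-\psi(\eta)\}\nu(dx)$, where $x$ is the sufficient statistic and $\eta$ ranges over an open convex set $\calU\subset\RR^k$. Put $m=\nabla\psi$ and $\Gamma=\nabla^2\psi$.

A \emph{simulator} is an unknown function $\bet:\Theta\to\calU$. A call at $\theta$ returns a fresh observation $X\sim P_{\bet(\theta)}$. The likelihood in \eqref{eq:post} is $h(\theta)=H(\bet(\theta))$, for a known smooth function $H:\calU\to(0,\infty)$. Besides ABC and Gaussian BSL, this covers BSL for finite-valued summaries with nonsingular covariance, where the Gaussian model is wrong.

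A \emph{sampler} is, for each $M$, a randomized algorithm that chooses its calls adaptively, stops after an almost surely finite number $N$ of them, and returns $\theta^{(1)},\dots,\theta^{(M)}$.

\begin{definition}
For $\beta>0$, a $\beta$-class is a set of simulators with values in a common compact subset of $\calU$ and uniformly bounded H\"older norms of order $\beta$. For $\beta=0$ the second condition is replaced by equicontinuity. A sampler is $\beta$-valid if, for every $\beta$-class $\calC$,
\[
\sup_{\bet\in\calC}\big\|\mathrm{Law}_{\bet}(\theta^{(1)},\dots,\theta^{(M)})-\pi^{\otimes M}\big\|_{TV}\to0\qquad(M\to\infty).
\]
\end{definition}
The H\"older norm involves derivatives up to order $\lceil\beta\rceil-1$, so $\beta=1$ means Lipschitz. The criterion is that of Le Cam's comparison of experiments, and is the one used in sample amplification \cite{Axelrod}.

Simulations have been reused through nearest neighbours \cite{LC} and through Gaussian process surrogates \cite{Wilkinson,JC}. Optimality results have mostly concerned the tuning of a given algorithm. The best number of pseudo-samples per iteration is studied in \cite{Bornn,STL}. For BSL, the usual likelihood estimate needs a number of simulations quadratic in $d$ at each evaluation \cite{Priddle}. Forrow and Baker \cite{FB} optimize the allocation of simulations for estimating one posterior expectation.

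Our construction is closer to the Bernoulli factory, which turns coins with unknown bias $y$ into a coin with bias $f(y)$ \cite{NP,HNP,LKPR}. The lower bound of Mendo \cite{Mendo} for that problem is of Cram\'er--Rao type and involves $f$ and $f'$. We shall see that the exact local cost involves second derivatives, and no higher ones.

\section{The Recycled Sequential Sampler (RSS)}\label{sec:rss}

A \emph{test} $(\tau,A)$ observes independent $X_1,X_2,\dots\sim P_\eta$, stops at a time $\tau\ge0$, and accepts on an event $A$ known at that time. It may use auxiliary randomness. It is \emph{bounded} if $\tau$ is bounded. We attach to it a weight $\rho>0$, the rate at which it is run. A weighted test yields acceptances at rate $\rho P_\eta(A)$, at cost $\rho E_\eta\tau$. Weighted tests can be added: sum the weights, and run one test chosen with probability proportional to its weight. Rates and costs then add.

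Fix $\eta$. Put $\xi_i=X_i-m(\eta)$, $W_n=\xi_1+\dots+\xi_n$, and
\[
J^1_n=(1,W_n),\qquad J^2_n=\big(1,\;W_n,\;W_nW_n^T-n\Gamma(\eta)\big).
\]
These are martingales. The \emph{$r$-jet} of a function is the list of its derivatives of orders $0,\dots,r$. Differentiating the likelihood ratio shows that, for a bounded test, the $r$-jet of $\eta'\mapsto P_{\eta'}(A)$ at $\eta$ is $E_\eta[1_AJ^r_\tau]$. Let $j_H$ be $(1,\nabla H/H)$ if $r=1$, and $(1,\nabla H/H,\nabla^2H/H)$ if $r=2$, evaluated at $\eta$. Define
\begin{equation}\label{eq:c}
c_r(\eta)=\inf\big\{\rho E_\eta\tau:\ \rho E_\eta[1_AJ^r_\tau]=j_H\big\},
\qquad
\bar c_r(\bet)=\int_\Theta c_r(\bet(\theta))\,\pi(\theta)\,d\theta ,
\end{equation}
where the infimum is over bounded weighted tests. Clearly $c_1\le c_2$.

The constraint in \eqref{eq:c} concerns one point only. Lemma~\ref{lem:local}(a) shows that it can be strengthened to an exact identity at almost no extra cost. Given $\eps>0$, every point of $\calU$ is the centre of a ball $V$ that carries a weighted test with
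\begin{equation}\label{eq:exact}
\rho P_\eta(A)=H(\eta),\qquad \rho E_\eta\tau\le H(\eta)\{c_2(\eta)+\eps\}\qquad\text{for all }\eta\in V.
\end{equation}
Choose countably many such balls $V_i$, with tests $(\rho_i,\tau_i,A_i)$, so that the concentric open balls $V_i'$ of half the radius cover $\calU$. To use them we need to know $\bet(\theta)$ only roughly, and the nearest-neighbour estimate of \cite{LC} is enough.

\begin{algorithm}[h]
\caption{Recycled Sequential Sampler (RSS)}\label{alg:rss}
\begin{algorithmic}[1]
\State Draw $N_0=\lceil\sqrt M\rceil$ points from $p$, simulate once at each, and store the results.
\State Let $\hat m(\theta)$ be the average output at the $K=\lceil\sqrt{N_0}\rceil$ stored points nearest to $\theta$, with ties broken by index. Let $i(\theta)$ be the first $i$ for which $\hat m(\theta)\in m(V_i')$.
\Repeat
\State Draw $\theta$ from the density proportional to $p(\theta)\rho_{i(\theta)}$.
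\State Run test $i(\theta)$ on fresh simulations at $\theta$. Output $\theta$ if the test accepts.
\Until{$M$ points have been output.}
\end{algorithmic}
\end{algorithm}

Both of our samplers abort, and return arbitrary points, if an instruction is undefined or if the number of calls or of proposed points reaches $M^2$.

\medskip
{\it Remark 1:} If $\bet(\theta)\in V_{i(\theta)}$ for all $\theta$, the accepted points have density exactly $\pi$. The bias of the nearest-neighbour estimate does not reach the output, so no rate of convergence is required of it.

\medskip
{\it Remark 2:} The role of the second order can be guessed as follows. A batch of $n$ simulations can change the $j$th derivative of an acceptance probability by an amount of order $n^{j/2}$. For $j\ge3$, rare long batches therefore adjust that derivative at negligible cost.

\section{Pooling and the Pooled Sequential Sampler (PSS)}\label{sec:pss}

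When $\beta>q/4$, the second-order term can be supplied almost free of charge by sharing simulations between neighbours. Fix $\gamma\in(0,1/10]$ so small that
\begin{equation}\label{eq:gamma}
(2/3-4\gamma)\beta/q\ge1/6+\gamma ,
\end{equation}
and let $L=\lceil1/\gamma\rceil$. Take nested dyadic partitions $\calG_1,\dots,\calG_L$ of $\Theta$, from finest to coarsest, into $n_1,\dots,n_L$ congruent cubes, with
\[
n_1\asymp M^{1-\gamma},\qquad n_L\asymp M^{2/3-4\gamma},\qquad n_l/n_{l+1}=O(M^\gamma).
\]
Let $\Pi_l$ be the $L^2$ projection onto functions that are polynomials of degree less than $\beta$ on each cube of $\calG_l$, and put $\Pi_{L+1}=0$. Then $\Pi_lf(\theta)=E[k_l(\theta,\theta')f(\theta')]$, where $\theta'$ is uniform on the cube containing $\theta$. The kernel $k_l$ is bounded by a constant that depends only on $q$ and $\beta$.

By Lemma~\ref{lem:local}(b), every point of $\calU$ is the centre of a ball $V$ with two ingredients. The first is a map $B:\RR^k\to[0,1]^k$ for which $y=E_\eta B(X)$ is a smooth coordinate system on $V$. The second is a bounded weighted test whose shortfall $R=H(\eta)-\rho P_\eta(A)$, viewed as a function of $y$, satisfies on $V$
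\begin{equation}\label{eq:first}
R>0,\qquad \sqrt k\,(L+1)|\nabla R|\le R,\qquad \rho E_\eta\tau+8R\le H(\eta)\{c_1(\eta)+\eps\}.
\end{equation}
Choose a countable family of these balls as before. Each cube of $\calG_L$ will use the ingredients of one ball, and there we write $y(\theta)=E_{\bet(\theta)}B(X)$.

Given a pilot estimate $\tilde y$ in the range of $\Pi_L$, put
\[
u=y-\tilde y,\qquad u_l=u-\Pi_lu,\qquad d_l=u_{l+1}-u_l=\Pi_lu_{l+1}.
\]
One call gives the bounded unbiased estimate $\hat u(\theta)=B(X)-\tilde y(\theta)$. Two calls give $\hat u_l(\theta)=\hat u(\theta)-k_l(\theta,\theta')\hat u(\theta')$, and we set $\hat u_{L+1}=\hat u$. Every use of these estimates below is made with fresh calls.

Let $Q_\theta$ be the bilinear form $\frac12\nabla^2R(\tilde y(\theta))$, and let $R_*(\theta)=R(\tilde y(\theta))/(L+1)$. The sampler rests on the telescoping identity
\begin{equation}\label{eq:tele}
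Q_\theta(u,u)=Q_\theta(u_1,u_1)+\sum_{l=1}^LQ_\theta(u_l+u_{l+1},d_l).
\end{equation}
In each summand, the first argument is estimated separately for every proposed point. The second is estimated once per cube and shared.

\begin{algorithm}[h]
\caption{Pooled Sequential Sampler (PSS)}\label{alg:pss}
\begin{algorithmic}[1]
\State Compute $i(\cdot)$ as in Algorithm~\ref{alg:rss}. On each cube of $\calG_L$ use the ingredients selected at its centre.
\State On each cube of $\calG_L$, let $\tilde y$ be the average of $\lceil M^{1-\gamma}/n_L\rceil$ independent copies of $k_L(\cdot,\theta')B(X')$, with $\theta'$ uniform on the cube and $X'$ simulated at $\theta'$.
\State Compute $\tilde Z$ from \eqref{eq:post} with $\tilde y$ in place of $y$. Put $M'=(1+M^{-1/7})M/\tilde Z$.
\State Draw a Poisson process of intensity $M'p\rho$. Run the test at each point, and keep the accepted points.
\State Draw a Poisson process of intensity $2M'pR_*$. Keep each point with probability $\frac12\{1+\nabla R(\tilde y)\cdot\hat u/R_*\}$.
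\For{$l=1,\dots,L$}
\State On each cube of $\calG_l$, let $\hat d_l$ be the average of $\lceil M^{1-\gamma/2}/n_l\rceil$ independent copies of $k_l(\cdot,\theta')\hat u_{l+1}(\theta')$.
\State Draw a Poisson process of intensity $2M'pR_*$. Keep each point with probability $\frac12\{1+Q_\theta(\hat u_l+\hat u_{l+1},\hat d_l)/R_*\}$, clipped to $[0,1]$.
\EndFor
\State Return $M$ of the kept points, drawn at random without replacement.
\end{algorithmic}
\end{algorithm}

{\it Remark 3:} The exponent $q/4$ is familiar from the estimation of quadratic functionals \cite{BR}, and multiresolution corrections of bias appear in \cite{Robins}. The additional difficulty here is that shared estimates make the outputs dependent. In \eqref{eq:tele} the shared noise always multiplies a small residual, which keeps that dependence undetectable.

\section{Examples}\label{sec:ex}

\subsection{ABC}

Here $X\in\{0,1\}$ and $H(\eta)=P_\eta(X=1)$.

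\begin{theorem}[Price of ABC]\label{thm:abc}
For ABC, $c_1=c_2=1/H$. Hence $\bar c_1=\bar c_2=1/Z$.
\end{theorem}

The price is thus the cost of rejection from the prior. This does not conflict with the gains reported for other ABC methods. A few posterior expectations can be estimated more cheaply \cite{FB}, whereas a valid sampler has to be right in every part of $\Theta$.

\subsection{Gaussian synthetic likelihood}

Here the family is (G) and $H=\calN(s_0;\mu,\Sigma)$. Put
\[
z_0=\Sigma^{-1/2}(s_0-\mu),\qquad v=\tfrac12\big(|z_0|^4+d\big).
\]
For $0<a<1$, let $b=b(a)>1$ solve $be^{-b^2/2}=ae^{-a^2/2}$, and define
\begin{equation}\label{eq:kappa}
\omega(a)=ae^{-a^2/2}\int_a^be^{u^2/2}\,du,\qquad
\kappa=\max_{0<a<1}\frac{\omega(a)}{1-a^2}.
\end{equation}
We prove below that the maximum is attained and exceeds $1$. Numerically $\kappa\approx1.31$, at $a\approx0.30$.

\begin{theorem}[Price of BSL]\label{thm:bsl}
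For Gaussian BSL, $v\le c_1\le c_2\le Cv$ with a universal constant $C$. Along any sequence of pairs $(d,z_0)$ with $v/d\to\infty$,
\[
c_1/v\to1,\qquad c_2/v\to\kappa .
\]
If $s_0$ is drawn from the prior predictive distribution, the expectations of $\bar c_1$ and $\bar c_2$ depend only on $d$. As $d\to\infty$ they are asymptotic to $d^2/2$ and $\kappa d^2/2$.
\end{theorem}

A whole independent draw therefore costs, on average, the same order of simulations as one likelihood evaluation in standard BSL \cite{Priddle}. Some sharing between draws is necessary for this.

\begin{proposition}\label{prop:no}
Let $H$ be unbounded, as it is for Gaussian BSL, and let $\beta\ge0$. Suppose a $\beta$-valid sampler produces its outputs by $M$ independent runs of one routine, which may depend on $M$. Then $E_{\bet}N/M\to\infty$ for every $\bet$ that belongs to a $\beta$-class.
\end{proposition}

\section{Theoretical Justifications}\label{sec:theory}

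We work under the assumptions of Section~\ref{sec:review}:
\begin{itemize}
\item[{\bf(A1)}] $\Theta=[0,1]^q$, and $p$ is continuous and positive;
\item[{\bf(A2)}] the family of output laws is (F) or (G);
\item[{\bf(A3)}] $H$ is known, smooth and positive.
\end{itemize}

\begin{theorem}[The price of a draw]\label{thm:main}
Assume {\bf(A1)}--{\bf(A3)}. Let $r=2$ if $0\le\beta\le q/4$, and $r=1$ if $q/4<\beta\le q/2$. Let $\eps>0$.
\begin{itemize}
\item[(a)] The sampler RSS (if $r=2$) or PSS (if $r=1$) is $\beta$-valid, and for every $\beta$-class $\calC$,
\[
\limsup_{M\to\infty}\ \sup_{\bet\in\calC}\big\{E_{\bet}N/M-\bar c_r(\bet)\big\}\le\eps .
\]
\item[(b)] For every continuous simulator $\bet$ there is a $\beta$-class $\calC$, whose members are all within $\eps$ of $\bet$ in supremum norm, such that every $\beta$-valid sampler satisfies
\[
\liminf_{M\to\infty}\ \sup_{\bet'\in\calC}E_{\bet'}N/M\ \ge\ \bar c_r(\bet)-\eps .
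\]
\end{itemize}
\end{theorem}

The lower bound comes from the dual of \eqref{eq:c}. Write a linear form on jets as
\[
\ell(j_0,j_1,j_2)=-\alpha j_0+\lambda\cdot j_1+\langle\Lambda,j_2\rangle ,
\]
where $\Lambda$ is symmetric, and $\Lambda=0$ if $r=1$. Call $\ell$ a \emph{certificate at $\eta$} if $E_\eta[\ell(J^r_\tau)^+]\le E_\eta\tau$ for every bounded randomized stopping time $\tau$. Taking $\tau=0$ shows that $\alpha\ge0$.

\begin{lemma}[Duality]\label{lem:dual}
Let $r\in\{1,2\}$. For a jet $j$ with $j_0>0$, let $c_r(\eta,j)$ be the infimum in \eqref{eq:c} with $j$ in place of $j_H$.
\begin{itemize}
\item[(a)] The function $c_r(\eta,\cdot)$ is finite and continuous, and $c_r(\eta,j)$ is the maximum of $\ell(j)$ over the certificates at $\eta$.
\item[(b)] There is $w(\eta')\ge0$, tending to $0$ as $\eta'\to\eta$, with the following property. If $\ell$ is a certificate at one of $\eta,\eta'$, then $\ell/(1+w(\eta')|\ell|)$ is a certificate at the other.
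\item[(c)] The function $c_r$ is continuous on $\calU$.
\end{itemize}
\end{lemma}

\begin{lemma}[Local tests]\label{lem:local}
Let $\eta_0\in\calU$ and $\eps>0$. There is a ball $V$ centred at $\eta_0$ that carries
\begin{itemize}
\item[(a)] a weighted test, possibly unbounded, that satisfies \eqref{eq:exact};
\item[(b)] for a given $L$, a map $B$ and a bounded weighted test as in \eqref{eq:first}.
\end{itemize}
\end{lemma}

Besides Wald's identities and Hoeffding's inequality, for sampling with or without replacement, we use the following standard facts.

\begin{theorem}[Gaussian polynomials; see \cite{Janson}]\label{thm:gauss}
If $F$ is a polynomial of degree at most $4$ in independent standard normal variables, then $\|F\|_4\le9\|F\|_2$, and hence $\|F\|_2\le81\|F\|_1$. Also $\Var F\le E|\nabla F|^2$.
\end{theorem}

\begin{theorem}[Poisson processes; see \cite{Reiss}]\label{thm:pois}
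Consider Poisson processes on a cube, with intensities bounded above and away from zero. The total variation distance between those with intensities $f$ and $f'$ is at most $\{\int(\sqrt f-\sqrt{f'})^2\}^{1/2}$. Under intensity $f$, the product of the likelihood ratios for $f+G$ and $f+G'$ has expectation $\exp(\int GG'/f)$.
\end{theorem}

\subsection{Proofs of theorems}

The letter $C$ denotes constants that do not depend on $M$. An event holds \emph{with overwhelming probability} if its complement has probability $O(M^{-n})$ for every $n$, uniformly over the class considered.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(a) The jets of bounded weighted tests form a convex cone. Suppose it misses some $j$ with $j_0>0$. Then a nonzero form $\ell$ is nonpositive on the cone and has $\ell(j)\ge0$. In particular $\ell(J^r_n)\le0$ almost surely, for every $n$. Dividing by $n$ and applying the central limit theorem gives $\Lambda=0$. Dividing by $\sqrt n$ then gives $\lambda=0$. So $\alpha>0$ and $\ell(j)<0$, a contradiction.

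Thus $c_r(\eta,\cdot)$ is finite on an open half-space. It is positively homogeneous, and it is subadditive because tests can be added. Hence it is continuous, and at each $j$ there is a linear $\ell\le c_r(\eta,\cdot)$ with equality at $j$. Applying this inequality to the test with $A=\{\ell(J^r_\tau)>0\}$ shows that $\ell$ is a certificate. Conversely, every certificate satisfies $\ell(\rho E[1_AJ^r_\tau])\le\rho E\tau$.

(b) As $\eta'\to\eta$, the centred observation $\xi'$ converges to $\xi$ in law and in second moment. So the two can be coupled with $w_0^2=E|\xi-\xi'|^2\to0$. Take independent copies of the pair. A randomized stopping time for one sequence is also one for the other. For bounded $\tau$, Wald's identities give
\[
E|W_\tau-W'_\tau|\le w_0E\tau,\qquad E|W_\tau-W_\tau'|^2=w_0^2E\tau,\qquad E|W_\tau|^2+E|W'_\tau|^2\le CE\tau .
\]
Also $|\Gamma(\eta)-\Gamma(\eta')|\le Cw_0$. By Cauchy--Schwarz, the versions of $J^r_\tau$ at $\eta$ and $\eta'$ differ in $L^1$ by at most $Cw_0E\tau$. Take $w=Cw_0$.

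(c) Let $\eta_n\to\eta$, with target jets $j_n\to j_H$. Applying (b) to an optimal certificate at $\eta$ gives $\liminf c_r(\eta_n)\ge c_r(\eta)$.

For the reverse inequality let $\ell_n$ be optimal at $\eta_n$, and put $\tilde\ell_n=\ell_n/(1+w(\eta_n)|\ell_n|)$. Then $\tilde\ell_n(j_n)\ge0$, and $\tilde\ell_n\le c_r(\eta,\cdot)$ on a fixed ball around $j_H$. So $\tilde\ell_n$ is bounded, and therefore $\ell_n$ is bounded. Hence
\[
c_r(\eta_n)\le(1+w(\eta_n)|\ell_n|)\,c_r(\eta,j_n)\to c_r(\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By scaling the weights we may assume $H(\eta_0)=1$. Truncate the coordinates of $X$ at a high level and rescale them into $[1/4,3/4]$. This defines $B$. The Jacobian of $y=E_\eta B(X)$ is $\mathrm{Cov}_\eta(B(X),X)$. Up to the rescaling it is close to $\Gamma(\eta_0)$ at $\eta_0$, so it is invertible. Thus $y$ is a coordinate system near $\eta_0$. Write $y_0$ for its value at $\eta_0$.

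By Lemma~\ref{lem:dual}(a), for all small $\zeta>0$ there is a bounded weighted test whose cost at $\eta_0$ is at most $c_r(\eta_0)+\eps/2$, and whose rate has the same $r$-jet at $\eta_0$ as $H-\zeta$. Its shortfall $R$ equals $\zeta$ at $y_0$, and its derivatives of orders $1,\dots,r$ vanish there. For $r=1$ take $\zeta<\eps/16$. Then \eqref{eq:first} holds near $\eta_0$ by continuity, which proves (b).

For (a) take $r=2$. We supply the shortfall by a corrected Bernstein scheme, following the ideas of \cite{NP,HNP,LKPR}. Multiply $R-\zeta$ by a smooth cutoff at scale $\varrho$ that equals $1$ near $y_0$, and call the product $f$. Since $R-\zeta$ has zero $2$-jet at $y_0$, the H\"older norm $\|f\|$ of order $5/2$ is $O(\varrho^{1/2})$.

A \emph{toss} uses $k$ calls to produce $k$ independent coins with success probabilities $y_1,\dots,y_k$. Let $\bar Y_n$ be the mean of the first $n$ tosses. Put
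\[
\mathcal Lf(x)=\tfrac12\sum_ix_i(1-x_i)\partial_i^2f(x),\qquad f_n=f-\mathcal Lf/n .
\]
Define $D_0=f_1(\bar Y_1)$ and, for $l\ge1$ and $n=2^{l-1}$,
\[
D_l=f_{2n}(\bar Y_{2n})-E[f_n(\bar Y_n)\mid\bar Y_{2n}].
\]
Given $\bar Y_{2n}=x$, the coordinates of $\bar Y_n$ are independent scaled hypergeometric variables, with means $x_i$ and variances $x_i(1-x_i)/(2n-1)$. Their law does not involve $y$, so $D_l$ can be computed from $2^l$ tosses. Hoeffding's inequality bounds the conditional mean of $|\bar Y_n-x|^{5/2}$ by $Cn^{-5/4}$. Taylor's formula then gives
\[
E[f_n(\bar Y_n)\mid\bar Y_{2n}=x]=f(x)+\frac{\mathcal Lf(x)}{2n-1}-\frac{\mathcal Lf(x)}n+O(\|f\|n^{-5/4})=f_{2n}(x)+O(\|f\|n^{-5/4}).
\]
Hence $|D_l|\le\sigma_l:=C\varrho^{1/2}2^{-5l/4}$. Moreover $\sum_lED_l=\lim_nEf_n(\bar Y_n)=f(y)$.

Let test $l$ have weight $2\sigma_l$, make $2^l$ tosses, and accept with probability $(1+D_l/\sigma_l)/2$. Its rate is $\sigma_l+ED_l$. For small $\varrho$ we can also include, with weight $\zeta-\sum_l\sigma_l>0$, the test that accepts without any call. These tests have total rate $\zeta+f(y)$, which equals $R$ near $y_0$. Their total cost is $2k\sum_l2^l\sigma_l=O(\varrho^{1/2})$. Add them to the bounded test, take $\varrho$ small, and shrink $V$ using the continuity of $H$ and $c_2$.
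\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $r=2$]
Every $\beta$-class is a $0$-class, so fix a $0$-class.

Divide $\Theta$ into cubes of volume of order $N_0^{-1/4}$. With overwhelming probability each contains at least $K$ stored points, and then the nearest-neighbour radii tend to zero uniformly. The set of neighbours of $\theta$ is determined by the signs of at most $N_0^2$ affine functions of $\theta$. So at most $CN_0^{2q}$ sets occur. Given the stored points, the outputs are independent and have bounded moments of every order. Markov's inequality for high moments, a union bound and equicontinuity show that $\sup_\theta|\hat m(\theta)-m(\bet(\theta))|$ is below any fixed positive number with overwhelming probability.

The map $m$ is a diffeomorphism, and finitely many $V'_i$ cover a compact neighbourhood of the values of the class. So the following event $\mathcal E$ has overwhelming probability: for all $\theta$, the index $i(\theta)$ is bounded by a constant, and $\bet(\theta)$ lies in the ball concentric with $V_{i(\theta)}$ of $3/4$ its radius.

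Condition on stored simulations for which $\mathcal E$ holds, and ignore the rule for aborting. By \eqref{eq:exact}, the outputs are independent with density $\pi$. The expected number of proposals is $O(M)$. By Wald's identity, the expected number of further calls is
\[
\frac MZ\int p(\theta)\,\rho_{i(\theta)}E_{\bet(\theta)}\tau_{i(\theta)}\,d\theta\le M\{\bar c_2(\bet)+\eps\}.
\]
By Markov's inequality the sampler aborts with probability $O(1/M)$, so its total variation error is $O(1/M)$. The stored simulations and the complement of $\mathcal E$ add $o(M)$ to the expected cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $r=1$]
Fix a $\beta$-class and put $\delta=M^{-1/6-\gamma}$. On $\mathcal E$, for large $M$, the values of $\bet$ on each cube of $\calG_L$ lie in a fixed compact part of the selected ball, and $y(\cdot)$ has bounded H\"older norm on that cube. The bias of $\tilde y$ is $O(n_L^{-\beta/q})$, which is $O(\delta)$ by \eqref{eq:gamma}. Each cube receives of order $M^{1/3+3\gamma}$ pilot calls. By Hoeffding's inequality, $\sup|u|\le C\delta$ with overwhelming probability. Condition on such a pilot. Then $\tilde Z=Z+O(\delta)$, the function $R_*$ is bounded away from zero, and the derivatives of $R$ that we use are bounded.

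Put $a_l=n_l^{-\beta/q}$ for $l\le L$, and $a_{L+1}=\delta$. For $l\le L$ we have $u_l=y-\Pi_ly$. So $|u_l|\le Ca_l$ for all $l$. By \eqref{eq:gamma},
\begin{equation}\label{eq:scales}
a_1^2+\delta^3=o(M^{-1/2}),\qquad n_la_{l+1}^4\le CM^\gamma n_L\delta^4\le CM^{-7\gamma}\quad(1\le l\le L).
\end{equation}
For $l<L$, the second bound uses $n_l\le CM^\gamma n_{l+1}$ and $4\beta/q>1$.

Steps 4 and 5 yield Poisson processes with intensities $M'p(H-R(y))$ and $M'p(R_*+\nabla R(\tilde y)\cdot u)$. The probability in step 5 lies in $[0,1]$ by \eqref{eq:first}.

Now consider a cube of $\calG_l$, and let $\|\cdot\|$ be the supremum norm on it. The estimate $\hat d_l$ is an average of bounded polynomials from a space of fixed dimension. By Hoeffding's inequality,
\[
\|\hat d_l-d_l\|=(n_lM^{\gamma/2-1})^{1/2}\,\Xi,\qquad \Pr(\Xi>x)\le Ce^{-x^2/C}.
\]
Since $n_l\le CM^{1-\gamma}$ and $\|d_l\|\le C\delta$, with overwhelming probability every $\hat d_l$ is too small to cause clipping. Up to an event of negligible probability, the points kept in this cube at step 8 therefore form a Poisson process with random intensity $f+G$, where
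\[
f=M'p\{R_*+Q_\theta(u_l+u_{l+1},d_l)\}\asymp M,\qquad G=M'p\,Q_\theta(u_l+u_{l+1},\hat d_l-d_l).
\]
Here $EG=0$, and $|G|=o(M)$ always, because $\hat d_l$ is bounded.

Let $(G',\Xi')$ be an independent copy, and put $I=\int GG'/f$, the integral being over the cube. Then $EI=0$ and $|I|\le CM^{\gamma/2}a_{l+1}^2\,\Xi\,\Xi'$, where $M^{\gamma/2}a_{l+1}^2\to0$. By Theorem~\ref{thm:pois}, the $\chi^2$ divergence of this process from the Poisson process with intensity $f$ is
\[
Ee^I-1\le E[I^2e^{|I|}]\le CM^\gamma a_{l+1}^4 .
\]
The cubes and levels are independent. By \eqref{eq:scales} these divergences sum to $O(M^{-6\gamma})$.

By \eqref{eq:tele}, the set of all kept points is thus within $o(1)$, in total variation, of a Poisson process with intensity
\[
M'p\,\big\{H-R(y)+R(\tilde y)+\nabla R(\tilde y)\cdot u+Q_\theta(u,u)-Q_\theta(u_1,u_1)\big\}=M'p\,\{h+O(\delta^3+a_1^2)\}.
\]
By \eqref{eq:scales} and Theorem~\ref{thm:pois} the error term may be dropped. The resulting process has mean size $(1+M^{-1/7}+O(\delta))M$, so it has at least $M$ points with probability tending to one. Given its size, its points are independent draws from $\pi$.

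Steps 1, 2 and 7 use $o(M)$ calls. A proposed point needs one call in step 5 and at most four in step 8. The remaining expected cost is therefore at most
\[
M'\int p\,\{\rho E_{\bet(\theta)}\tau+8R(\tilde y)\}\,d\theta\le M\{\bar c_1(\bet)+\eps+o(1)\},
\]
by \eqref{eq:first}. Aborted runs and bad pilots are handled as for $r=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We perturb the simulator independently in many small cells. A valid sample must favour the cells in which $H$ has increased, and a certificate bounds the number of calls needed to do so. The integration by parts below is a higher-order version of the one behind the van Trees inequality \cite{GL}.

\emph{Step 1: the perturbed simulators.} By Lemma~\ref{lem:dual}(c) and a partition of unity, there is a smooth simulator $\bet_0$ within $\eps/2$ of $\bet$ with the following properties. It equals a constant $\eta_i$ on each of finitely many disjoint congruent cubes $D_i$, and its posterior $\pi_0$ satisfies
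\[
\sum_i\pi_0(D_i)c_r(\eta_i)\ge\bar c_r(\bet)-\eps/2 .
\]
Let $\ell_i$ be an optimal certificate at $\eta_i$. We also regard it as the differential operator $\ell_if=-\alpha f+\lambda\cdot\nabla f+\langle\Lambda,\nabla^2f\rangle$. Then $\ell_iH(\eta_i)=H(\eta_i)c_r(\eta_i)$.

For $\chi\in[0,1]$, an observation from $P_\eta$ can be faded towards $P_{\eta_i}$ without knowledge of $\eta$. In case (F), replace it with probability $1-\chi$ by a draw from $P_{\eta_i}$. In case (G), replace the summary $S$ by $\mu_i+\chi(S-\mu_i)$ plus independent $\calN(0,(1-\chi^2)\Sigma_i)$ noise. In both cases the result has a law $P_{\Psi_i(\chi,\eta)}$ in the family. The map $\Psi_i$ is smooth, $\Psi_i(1,\eta)=\eta$, and $\Psi_i(0,\eta)=\Psi_i(\chi,\eta_i)=\eta_i$.

Fix a small $\zeta>0$ and then a large $t$. Divide the cubes $D_i$ into congruent cells, whose total number $J$ satisfies $J\sim tM$. Put
\[
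a=(t^2/M)^{1/(2r)} .
\]
Let $\chi_j$ be a rescaled copy of one smooth bump with values in $[0,1]$. It is supported inside cell $j$, and equals $1$ on a concentric \emph{core} of relative volume $1-\zeta$. Let $\Delta_j$ be independent with density $\phi_a=a^{-k}\phi(\cdot/a)$, where the density $\phi$ is the fourth power of a smooth function with compact support.

On a cell $j\subset D_i$ put $\bet_\Delta(\theta)=\Psi_i(\chi_j(\theta),\eta_i+\Delta_j)$. Elsewhere put $\bet_\Delta=\bet_0$. The H\"older norm of $\bet_\Delta$ of order $q/(2r)$ is at most $C(1+aJ^{1/(2r)})$, which is bounded in $M$. Since $\beta\le q/(2r)$, these simulators, for all large $M$, form a $\beta$-class $\calC$ within $\eps$ of $\bet$.

Let $\ell_i^*$ be the formal adjoint of $\ell_i$, and put $w_j=(\ell_i^*\phi_a/\phi_a)(\Delta_j)$. For smooth $f$,
\begin{equation}\label{eq:parts}
E[w_jf(\eta_i+\Delta_j)]=E[\ell_if(\eta_i+\Delta_j)],\qquad Ew_j^2\le Ca^{-2r}=CM/t^2 .
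\end{equation}
From here on $C$ does not depend on $t$, and $o(1)$ refers to $M\to\infty$ with $t$ fixed. Let $\mathcal O$ be the set of cells whose core contains an output, and define
\[
T=\frac1M\sum_{j\in\mathcal O}w_j,\qquad c^*=(1-\zeta)\sum_i\pi_0(D_i)c_r(\eta_i).
\]

\emph{Step 2: an ideal sample.} Suppose that, given $\Delta$, the outputs are independent draws from the posterior of $\bet_\Delta$. We claim that
\begin{equation}\label{eq:ideal}
E|T-c^*|\le C/t+o(1).
\end{equation}
Moving one draw from cell $j$ to cell $j'$ changes $MT$ by at most $|w_j|+|w_{j'}|$, and each cell has probability at most $C/J$. The Efron--Stein inequality and \eqref{eq:parts} give $E\Var(T\mid\Delta)\le C/t^2$.

Let $p_j\le C/J$ be the prior mass of core $j$, and let $Z_\Delta$ be the normalizing constant. Then
\[
\Pr(j\in\mathcal O\mid\Delta)=1-\{1-p_jH(\eta_i+\Delta_j)/Z_\Delta\}^M .
\]
The cells contribute independently to $Z_\Delta$, so $\Var Z_\Delta\le Ca^2/J$. Its mean $\bar Z$ tends to the normalizing constant of $\pi_0$. Replacing $Z_\Delta$ by $\bar Z$ changes $E[T\mid\Delta]$ by at most $C|Z_\Delta-\bar Z|J^{-1}\sum_j|w_j|$, whose mean is $O(a)=o(1)$.

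We are left with $M^{-1}\sum_jw_jG_j(\eta_i+\Delta_j)$, where $G_j=1-(1-p_jH/\bar Z)^M\le C/t$. The terms are independent, so the variance is at most $C/t^3$. Near $\eta_i$ we have $G_j=Mp_jH/\bar Z+O(M^2p_j^2)$, together with two derivatives. By \eqref{eq:parts} the mean is
\[
\sum_j\frac{p_j}{\bar Z}\{\ell_iH(\eta_i)+o(1)\}+O(M/J)=c^*+o(1)+O(1/t).
\]
This proves \eqref{eq:ideal}. For a $\beta$-valid sampler run on $\bet_\Delta$, it follows that
\begin{equation}\label{eq:real}
\Pr(T<c^*-\zeta)\le C/(t\zeta)+o(1).
\end{equation}

\emph{Step 3: what the sampler knows.} Give each cell $j$ a stream $X_{j1},X_{j2},\dots$ of independent observations from $P_{\eta_i+\Delta_j}$. Answer each call in that cell by fading the next observation. Let $N_j$ be the number of calls made there. Let $\mathcal H$ consist of all auxiliary randomness, all answers, and all stream entries that were used.

The likelihood factorizes over the cells. So the $\Delta_j$ are independent given $\mathcal H$, and
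\[
\bar w_j:=E[w_j\mid\mathcal H]=w_{j,N_j},\qquad\text{where } w_{j,n}=E[w_j\mid X_{j1},\dots,X_{jn}].
\]
The set $\mathcal O$ is determined by $\mathcal H$. Therefore
\[
E\Big(T-\frac1M\sum_{j\in\mathcal O}\bar w_j\Big)^2\le\frac1{M^2}\sum_jEw_j^2\le\frac Ct .
\]
Together with \eqref{eq:real}, this gives
\begin{equation}\label{eq:need}
\Pr\Big(\sum_j\bar w_j^+\ge M(c^*-2\zeta)\Big)\ge1-\frac C{t\zeta^2}-o(1).
\end{equation}

\emph{Step 4: what that knowledge costs.} Fix a cell $j$, and regard everything outside its stream as auxiliary randomness. Then $N_j$ is a stopping time, and $\tau=N_j\wedge n$ with $A=\{w_{j,\tau}>0\}$ is a bounded test. Put $f(\eta)=P_\eta(A)$. By Lemma~\ref{lem:dual}(b),
\[
\ell_if(\eta)=E_\eta[1_A\ell_i(J^r_\tau)]\le(1+o(1))E_\eta\tau\qquad\text{for }|\eta-\eta_i|\le Ca,
\]
uniformly over bounded tests. By \eqref{eq:parts},
\[
Ew_{j,\tau}^+=E[w_j1_A]=E[\ell_if(\eta_i+\Delta_j)]\le(1+o(1))EN_j .
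\]
Let $n\to\infty$, apply Fatou's lemma, and sum over $j$. This gives $E\sum_j\bar w_j^+\le(1+o(1))EN$.

Compare this with \eqref{eq:need}. For $\zeta$ small and then $t$ large we obtain $\liminf EN/M\ge\bar c_r(\bet)-\eps$. Finally, $EN$ is an average of $E_{\bet'}N$ over members of $\calC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abc}]
The test that makes one call and accepts when $X=1$, with weight $1/H$, shows that $c_2\le1/H$. By Wald's identity,
\[
EW_\tau^+\le E\sum_{i\le\tau}\xi_i^+=H(1-H)E\tau .
\]
So $\ell(j)=j_1/\{H(1-H)\}$ is a certificate. Since $H'/H=1-H$, it gives $c_1\ge1/H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bsl}]
The constants $C$ in this proof do not depend on $d$ or $z_0$. A linear change of coordinates does not affect \eqref{eq:c}. We may therefore take
\[
\xi=\big(z,\ (zz^T-I)/\sqrt2\big),\qquad z\sim\calN(0,I_d),
\]
with the Frobenius norm on matrices. This vector has identity covariance in dimension $k=d(d+3)/2$. Since $H$ is the density of the family at $s_0$, the target jet is
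\[
j_H=(1,\ g,\ gg^T-I_k),
\]
where $g$ is the value of $\xi$ at $z=z_0$. Thus $c_r$ depends only on $(d,z_0)$, and $|g|^2=v\ge d/2$. Put $e=g/|g|$. Any test that is feasible in \eqref{eq:c} satisfies
\[
v=(\rho E[1_A\,e\cdot W_\tau])^2\le\rho P(A)\,\rho E\tau=\rho E\tau ,
\]
so $c_1\ge v$.

\emph{Step 1: the size of an optimal certificate.} The derivative of $z\mapsto\xi$ has squared operator norm at most $1+2|z|^2$. For any symmetric $\Lambda$, Theorem~\ref{thm:gauss} and Cauchy--Schwarz give
\begin{equation}\label{eq:quad}
\Var(\xi^T\Lambda\xi)\le4E[(1+2|z|^2)|\Lambda\xi|^2]\le Cd\,\|\Lambda\|_F^2 .
\end{equation}
Let $\ell$ be an optimal certificate. The polynomial $F_n=\ell(J^r_n)+\alpha$ is centred and has $EF_n^+\le n+\alpha$. By Theorem~\ref{thm:gauss},
\[
n\Var(\lambda\cdot\xi+\xi^T\Lambda\xi)+2n(n-1)\|\Lambda\|_F^2=EF_n^2\le C(n+\alpha)^2 .
\]
Letting $n\to\infty$ gives $\|\Lambda\|_F\le C$. Taking $n=\lceil\alpha\rceil+1$ and using \eqref{eq:quad} gives $|\lambda|\le C(\sqrt d+\sqrt\alpha)$. Since $\|I_k\|_F\le2d\le4v$, we obtain $0\le\ell(j_H)\le-\alpha+C\sqrt{\alpha v}+Cv$. Hence
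\begin{equation}\label{eq:size}
\alpha\le Cv,\qquad|\lambda|\le C\sqrt v,\qquad\|\Lambda\|_F\le C,\qquad c_r\le Cv .
\end{equation}

\emph{Step 2: a free boundary problem.} Square-root boundaries are classical in scale-invariant stopping problems \cite{Shepp}, and they appear here too. As $a\to1$ we have $b-1\sim1-a$, so the ratio in \eqref{eq:kappa} tends to $1$. As $a\to0$ it equals $1+b^{-2}+O(b^{-4})$. So it has an interior maximum, and $\kappa>1$.

Define $\varphi=\varphi_a$ by $\varphi(a)=\varphi'(a)=0$, $\varphi''(a)=2$ and $\varphi'''(u)=2ae^{(u^2-a^2)/2}$. The function $\varphi''-u\varphi'+2\varphi$ has zero second derivative. It has value $2$ and slope $0$ at $a$. Therefore
\begin{equation}\label{eq:ode}
\varphi''-u\varphi'+2\varphi=2,\qquad \varphi'''-u\varphi''+\varphi'=0 .
\end{equation}
At $b$ we have $\varphi'''=2b$ and $\varphi''=2+2\omega$. So \eqref{eq:ode} gives
\begin{equation}\label{eq:fit}
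\varphi(b)=\omega(b^2-1),\qquad\varphi'(b)=2\omega b .
\end{equation}
From now on $a$ is a maximizer in \eqref{eq:kappa}. Then $\omega'(a)=-2a\omega/(1-a^2)$.

\emph{Step 3: the lower bound for $c_2$.} Let $\bar\varphi$ be the even function equal to $0$ on $[0,a]$, to $\varphi$ on $[a,b]$, and to $\omega(u^2-1)$ on $[b,\infty)$. It is $C^1$ by \eqref{eq:fit}.

We check that $\bar\varphi\ge\omega(u^2-1)^+$. On $[a,b]$ we have $\varphi\ge0$, because $\varphi''\ge2$. The difference $\varphi-\omega(u^2-1)$ has increasing second derivative, so it is concave up to some point and convex afterwards. It is nonnegative on the convex part, since it has a double zero at $b$. It is positive at $a$, so it is nonnegative on the concave part as well.

Put $U(x,t)=t\bar\varphi(x/\sqrt t)$ and $u=x/\sqrt t$. Then $U_{xx}=\bar\varphi''(u)$ and $U_t=\bar\varphi(u)-u\bar\varphi'(u)/2$. The latter is a Lipschitz function of $u$ that is constant outside $[-b,b]$. By \eqref{eq:ode}, $U_t+U_{xx}/2\le1$ almost everywhere. Since $E|e\cdot\xi|^3\le C$, Taylor's formula with integral remainder gives
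\[
EU(x+e\cdot\xi,t+1)-U(x,t)\le1+C/\sqrt t\qquad(t\ge1).
\]
Take $t_0=a^2v/(1-a^2)^2$ and $x_0=a\sqrt{t_0}$, so that $U(x_0,t_0)=0$. Define $\ell$ by
\[
\ell(J^2_n)=\omega\{(x_0+e\cdot W_n)^2-t_0-n\}.
\]
For large $v$ and bounded $\tau$,
\[
E\ell(J^2_\tau)^+\le EU(x_0+e\cdot W_\tau,t_0+\tau)\le(1+C/\sqrt v)E\tau .
\]
Also $\ell(j_H)=\omega(x_0^2-t_0+2x_0\sqrt v+v-1)=\kappa v-\omega$. Hence $\liminf c_2/v\ge\kappa$.

\emph{Step 4: a Brownian test.} Let $(Y_t)_{t\ge1}$ be a Brownian motion with $Y_1=u\in(a,b)$. Let $T$ be the first time at which $Y_t/\sqrt t$ equals $a$ or $b$, and let $A$ be the event that it equals $b$.

If $f''-uf'+jf=0$, then $t^{j/2}f(Y_t/\sqrt t)$ is a local martingale. For $j=0,1,2$ we have the solutions
\[
f_0=\varphi''-2,\qquad f_1=\varphi',\qquad f_2=-\partial_a\varphi_a .
\]
They vanish at $a$, with slopes $2a$, $2$ and $2$. By \eqref{eq:fit}, their values at $b$ are $2\omega$, $2\omega b$ and $-\omega'(a)(b^2-1)>0$.

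The function $1-u^2$ also solves the equation with $j=2$, and its Wronskian with $f_2$ never vanishes. So $f_2(1)\ne0$, and $f_2/(1-u^2)$ is strictly increasing on each side of $1$. This ratio is zero at $a$ and negative at $b$, so $f_2>0$ on $(a,b]$. Adding a small positive multiple of $1-u^2$ gives a solution that is positive on all of $[a,b]$. Stopping the associated martingale shows that $ET<\infty$.

Optional stopping now gives $E[T^{j/2};A]=f_j(u)/f_j(b)$. By \eqref{eq:ode} it also gives $E(T-1)=\varphi(b)E[T;A]-\varphi(u)$. As $u\downarrow a$, it follows that
\[
E[Y_T\mid A]\to\frac1a,\qquad E[Y_T^2-T\mid A]\to\frac{1-a^2}{a^2},\qquad\frac{E(T-1)}{P(A)}\to\frac{\omega(1-a^2)}{a^2}.
\]
Put $\sigma=(1-a^2)/a$. In terms of the displacement $Y_T-u$ and the elapsed time $T-1$, these limits read
\[
E[Y_T-u\mid A]\to\sigma,\qquad E[(Y_T-u)^2-(T-1)\mid A]\to\sigma^2,\qquad \frac{E(T-1)}{P(A)}\to\kappa\sigma^2 .
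\]

Rescale space by $\sigma$ and time by $\sigma^2$, and take $\rho=1/P(A)$. For every $\zeta>0$ we obtain a weighted test for a standard Brownian motion $\mathsf B$ with
\begin{equation}\label{eq:brown}
\big|\rho E[1_A(1,\mathsf B_\tau,\mathsf B_\tau^2-\tau)]-(1,1,1)\big|<\zeta,\qquad \rho E\tau<\kappa+\zeta .
\end{equation}
Truncate the test at a large time $t_1$, and then inspect the path only on a fine finite grid. Both changes preserve \eqref{eq:brown}, by dominated convergence. For the first we use $E\tau<\infty$ and Doob's inequality. For the second we use that Brownian motion crosses a smooth boundary as soon as it touches it. Now $\tau$ and $1_A$ are bounded, almost everywhere continuous functions of finitely many increments.

\emph{Step 5: the upper bounds.} Let $v/d\to\infty$. Apply the test to the path $e\cdot W_{\lfloor vt\rfloor}/\sqrt v$, and put $n=\lfloor vt_1\rfloor$. By the central limit theorem its cost is at most $(\kappa+\zeta+o(1))v$.

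Let $G$ be a bounded, almost everywhere continuous function of the grid increments, and let $G_{\mathsf B}$ be its value on the Brownian path. We claim that
\begin{equation}\label{eq:clt}
\Big|\frac{E[GW_n]}{\sqrt v}-E[G_{\mathsf B}\mathsf B_{t_1}]\,e\Big|\to0,\qquad
\Big\|\frac{E[G(W_nW_n^T-nI_k)]}{v}-E[G_{\mathsf B}(\mathsf B_{t_1}^2-t_1)]\,ee^T\Big\|_F\to0 .
\end{equation}
By \eqref{eq:quad}, the terms $\xi_l\xi_l^T-I_k$ contribute $O(\sqrt{nd}/v)=o(1)$ to the second expression. By Bessel's inequality, the maps
\[
G\mapsto E[GW_n]/\sqrt v,\qquad G\mapsto E\Big[G\sum_{l\ne l'}\xi_l\xi_{l'}^T\Big]\Big/v
\]
are bounded on $L^2$, uniformly in the dimension. Trigonometric polynomials are dense in $L^2$ of the limiting Gaussian law, and the $L^2$ errors of such approximations converge by the central limit theorem.

So it suffices to treat $G=\exp(\mathrm i\sum_l x_l\,e\cdot\xi_l/\sqrt v)$, where $x_l=x(l/v)$ for a fixed step function $x$. In Euclidean norm,
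\[
E[\xi\exp(\mathrm ix_l\,e\cdot\xi/\sqrt v)]=\mathrm ix_le/\sqrt v+O(1/v),
\]
because $E(e\cdot\xi)^4\le C$. By independence, the two maps take the values $EG_{\mathsf B}\,(\mathrm i\int x)\,e+o(1)$ and $EG_{\mathsf B}\,(\mathrm i\int x)^2ee^T+o(1)$. These are the Brownian values, which proves \eqref{eq:clt}.

Take $G=1_A$, and recall that $E[1_AJ^2_\tau]=E[1_AJ^2_n]$ and $\|I_k\|_F=o(v)$. The three components of the jet of our test differ from those of $j_H$ by at most $\zeta+o(1)$ times $1$, $\sqrt v$ and $v$. The value of an optimal certificate on this jet is at most the cost of the test. By \eqref{eq:size},
\[
c_2=\ell(j_H)\le(\kappa+C\zeta+o(1))v .
\]
Since $\zeta$ is arbitrary, $c_2/v\to\kappa$.

For $r=1$ use the Brownian test that accepts at level $1$ and rejects at level $-\zeta$. It has $E[\mathsf B_\tau\mid A]=1$ and $E\tau/P(A)=1+\zeta$. The same argument gives $c_1/v\to1$.

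\emph{Step 6: averaging over the data.} Draw $s_0$ from the prior predictive distribution and then $\theta$ from $\pi$. Then $s_0$ given $\theta$ is $\calN(\mu_\theta,\Sigma_\theta)$, so $z_0\sim\calN(0,I_d)$. Hence $E\bar c_r$ depends only on $d$, and $Ev=d(d+3)/2$. The event $\{v\le d^{3/2}\}$ contributes $O(d^{3/2})$ to both $Ev$ and $Ec_r$. On its complement $c_r/v$ converges uniformly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Take $n$ disjoint open cubes $D_1,\dots,D_n$ in $\Theta$. Since $H$ is unbounded and $\calU$ is convex, we can alter $\bet$ inside $D_i$, using a smooth bump, so that $D_i$ has posterior mass at least $3/4$. Together with $\bet$, these $n$ simulators form a $\beta$-class.

A single run behaves identically under $\bet$ and under the $i$th alteration until it makes a call in $D_i$. By validity, under $\bet$ it makes such a call with probability at least $3/4-\pi(D_i)-o(1)$. Its expected number of calls is therefore at least $3n/4-1-o(1)$, and $n$ is arbitrary.
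\end{proof}

\section{Conclusion}

For finite-valued or Gaussian simulators that are continuous, or H\"older of order at most $q/2$, we have identified the asymptotic number of simulations needed per independent posterior draw. It is set by an optimal stopping problem, and the only smoothness at which it can change within this range is $q/4$. Under this criterion recycling brings no gain for ABC. For Gaussian BSL it is indispensable, and the best average price is quadratic in the number of summaries.

The results have limits. We count only simulator calls, and we have not given an efficient way to compute near-optimal tests. The limit is taken with $q$ fixed, and the value of $M$ at which it becomes accurate may grow quickly with $q$. Calls are independent, so common random numbers are excluded. We do not treat smoothness above $q/2$, or continuous summaries that are not Gaussian. A practical next step would be to implement the square-root boundary test from the proof of Theorem~\ref{thm:bsl}, which attains the leading constant for BSL.

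\end{document}
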